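\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand\norm[1]{\|#1\|}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On sharp step size and discrepancy bounds for gradient type methods
under the tangential cone condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limits of the convergence theory of gradient type methods for
nonlinear ill-posed problems in Hilbert spaces. The assumptions are the usual
ones: on a ball around the initial guess, $\norm{F'}\le C$ and the
\emph{Tangential Cone Condition} (TCC) holds with constant $\eta\in(0,1)$, and the
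ball of half the radius contains a solution.

For exact data, the Landweber method with constant step $\omega>0$ converges for
all such problems \emph{if and only if} $\omega C^2<2-\eta^2$. Thus the classical
step $\omega=C^{-2}$ works for every $\eta<1$, and the traditional restriction
$\eta<1/2$ is unnecessary. This step also gives the smallest worst-case sum of
squared residuals among all deterministic methods that move in the span of the
gradients. In contrast, the steepest descent and minimal error methods can have
attracting cycles for every $\eta>1/2$.

For noisy data and continuous $F'$, a projection method is regularizing with every
discrepancy constant above $(1-\eta^2)^{-1/2}$. For each constant below this value
there is a problem on which no method moving in the span of the gradients stops.

The main tools are an exact separating half-space and a construction of smooth TCC
operators with prescribed derivatives.
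\end{abstract}

\section{Introduction}\label{sec:intro}

This article is about the best possible constants in the analysis of gradient type
regularization methods.

Let $X$, $Y$ be real Hilbert spaces and $F:D(F)\subset X\to Y$ a nonlinear
operator. A solution of
\begin{equation}\label{eq:ip}
F(x)=y
\end{equation}
is to be approximated from data $y^\delta$ with $\norm{y^\delta-y}\le\delta$. A
\emph{gradient type method} has the form
\begin{equation}\label{eq:it}
x_{k+1}=x_k-t_kg_k,\qquad g_k:=F'(x_k)^*(F(x_k)-y^\delta).
\end{equation}
For $\delta>0$ it is stopped by the discrepancy principle, that is, as soon as
$\norm{F(x_k)-y^\delta}\le\tau\delta$. The choice $t_k\equiv\omega$ is the
Landweber (LW) method.

Hanke, Neubauer and Scherzer \cite{HNS95} analyzed the LW method with
$\omega=C^{-2}$, where $C$ bounds $\norm{F'}$. They assumed the TCC with
$\eta<1/2$ and required $\tau>2(1+\eta)/(1-2\eta)$. The bound $\eta<1/2$ is also
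used for the steepest descent (SD) and minimal error (ME) methods
\cite{NS95,Sch96}. Leit\~ao and Svaiter \cite{LS18} interpreted all three methods
as relaxed projections onto a half-space obtained from the TCC. The unrelaxed
projection is their projected Landweber (PLW) method, which needs only $\eta<1$ and
$\tau>(1+\eta)/(1-\eta)$.

This raises two questions. Is their half-space the best one? And do the older
methods really fail in the additional range $1/2\le\eta<1$? Under assumptions
\textbf{A1}--\textbf{A3} of Section~\ref{sec:ass}, with $0<\eta<1$, we obtain the
following answers.
\begin{itemize}
\item The half-space of \cite{LS18} can be made smaller. We find the optimal one in
terms of the residual norm, the gradient and the noise level
(Lemma~\ref{lm:sep} and Proposition~\ref{pr:exact}).
\item For exact data, the LW method converges strongly for all problems if and only
if $\omega C^2<2-\eta^2$. At the threshold it may converge only weakly
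(Theorems~\ref{th:lw} and~\ref{th:weak}).
\item For every $\eta>1/2$, the SD and ME methods have attracting cycles on a
smooth planar problem (Theorem~\ref{th:cycle}).
\item For exact data, the LW method with $\omega=C^{-2}$ satisfies
\[
\sum_{k\ge0}\norm{F(x_k)-y}^2\le\frac{C^2\norm{x_0-x^\star}^2}{1-\eta^2}.
\]
No deterministic method moving in the span of the gradients has a smaller constant
(Theorem~\ref{th:minimax}).
\item If $F'$ is also continuous, the infimum of the discrepancy constants that
such methods can use is $\tau_0:=(1-\eta^2)^{-1/2}$ (Theorems~\ref{th:noise}
and~\ref{th:trap}). For small $\delta$, the LW method with $\omega=C^{-2}$ can use
every $\tau>(1+\min\{\eta,2\eta^2\})/(1-\eta^2)$ (Theorem~\ref{th:lwtau}).
\end{itemize}

The closest earlier results known to us are the following. The argument of
\cite{HNS95} extends at once to $\omega C^2<2(1-\eta)$, so it covers $\eta<1$ at
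the price of a step that vanishes as $\eta\to1$. Kindermann \cite{Kin17} proved
convergence for $\eta<1$ when the least squares functional has a Lipschitz
gradient. There the step is limited by that Lipschitz constant, and the stopping
rule is a priori. We need neither a reduced step nor a Lipschitz gradient. Hanke
\cite{Han14} showed that the discrepancy constant of the LW method can be close to
one, depending on the nonlinearity. We show that under the TCC its optimal excess
over one is of exact order $\eta^2$ as $\eta\to0$. The restriction $\eta<1/2$ and
the classical separation estimate remain in use in recent work, see \cite{GILW26}
and \cite{GLT26}, respectively.

Section~\ref{sec:ass} contains the assumptions and some elementary estimates. In
Section~\ref{sec:fam} we derive the new half-space and treat exact data.
Section~\ref{sec:noise} deals with noisy data. The examples and lower bounds are
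constructed in Section~\ref{sec:ex}, and Section~\ref{sec:con} collects conclusions
and the cases left open.

\section{Main assumptions and preliminary results}\label{sec:ass}

We write $B_\rho(x)$ for open balls and $\overline B_\rho(x)$ for closed balls. The
setting is that of \cite{LS18}.
\begin{description}
\item[A1] $F$ is Gateaux differentiable on $B_\rho(x_0)\subset D(F)$, and
$\norm{F'(x)}\le C$ there.
\item[A2] With a constant $0\le\eta<1$, all $x,z\in B_\rho(x_0)$ satisfy the TCC
\begin{equation}\label{eq:tcc}
\norm{F(z)-F(x)-F'(x)(z-x)}\le\eta\,\norm{F(z)-F(x)}.
\end{equation}
\item[A3] Equation \eqref{eq:ip} has a solution $x^\star\in B_{\rho/2}(x_0)$.
\item[A4] $F$ is of class $C^1$ on $B_\rho(x_0)$.
\end{description}
Dividing $F$, the data and $\delta$ by $C$ preserves $\eta$ and turns a step $t$
into $tC^2$. \emph{From now on we therefore take $C=1$.} For a point $x$ we use the
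notation
\[
F_\delta(x):=F(x)-y^\delta,\quad r:=\norm{F_\delta(x)},\quad
g:=F'(x)^*F_\delta(x),\quad \gamma:=\norm g,
\]
with a subscript $k$ when $x=x_k$. Note that $\gamma\le r$. Exact data correspond
to $\delta=0$.

\begin{proposition}\label{pr:basic}
Assume \textbf{A1} and \textbf{A2}. Let $x,z\in B_\rho(x_0)$ and
$d:=\norm{F(z)-F(x)}$. Then
\begin{enumerate}
\item $d\le\norm{z-x}$ and $\norm{F'(x)(z-x)}\le(1+\eta)d$;
\item $2\inner g{x-z}\ge(1-\eta^2)r^2-\norm{F_\delta(z)}^2+(d-\eta r)^2$;
\item $\norm{F_\delta(z)}^2\le r^2+2\inner g{z-x}+2\eta r\norm{z-x}+\norm{z-x}^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The mean value inequality and \eqref{eq:tcc} give item 1. Next,
\[
\norm{F_\delta(z)}^2=r^2+2\inner{F_\delta(x)}{F(z)-F(x)}+d^2 .
\]
By \eqref{eq:tcc}, the inner product differs from $\inner g{z-x}$ by at most
$\eta rd$. The resulting lower bound is item 2. The upper bound, together with
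$d\le\norm{z-x}$, is item 3.
\end{proof}

Item 2 says that the least squares functional is approximately convex. An estimate
of this kind, with other constants, appears in \cite[Lemma~2.7]{Kin17}.

\section{An enlarged family of relaxed projection methods}\label{sec:fam}

Define
\begin{equation}\label{eq:p}
p=p(r,\gamma,\delta):=\tfrac12\big[(1-\eta^2)r^2+u^2-2\delta u\big],
\qquad u:=\max\{\gamma,\ \delta,\ (1-\eta)r\},
\end{equation}
and
\[
H_x:=\{z\in X \mid \inner g{x-z}\ge p\}.
\]
For exact data, the half-space of \cite{LS18} has $(1-\eta)r^2$ in place of $p$.
The two numbers agree if $\gamma\le(1-\eta)r$, and $p$ is strictly larger
otherwise.

\begin{lemma}[Separation]\label{lm:sep}
Assume \textbf{A1} and \textbf{A2}, and let $\delta\ge0$. If $F(\hat x)=y$ and
$x\in\overline B_R(\hat x)\subset B_\rho(x_0)$ for some $R\ge0$, then
$\hat x\in H_x$.
\end{lemma}

\begin{proof}
We apply Proposition~\ref{pr:basic}, item 2, in three cases.

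If $u=\delta$, take $z=\hat x$. This gives
$2\inner g{x-\hat x}\ge(1-\eta^2)r^2-\delta^2=2p$.

If $u=(1-\eta)r$, take $z=\hat x$ again. Since $d\ge r-\delta$, we have
$d-\eta r\ge u-\delta\ge0$. Hence
$2\inner g{x-\hat x}\ge(1-\eta^2)r^2-\delta^2+(u-\delta)^2=2p$.

If $u=\gamma>\delta$, take $z:=\hat x+(\gamma-\delta)g/\gamma$. This point lies in
$\overline B_R(\hat x)$, because
\[
\gamma-\delta\le r-\delta\le\norm{F(x)-F(\hat x)}\le\norm{x-\hat x}.
\]
Moreover $\norm{F_\delta(z)}\le\delta+\norm{z-\hat x}=\gamma$. Therefore
\[
2\inner g{x-\hat x}=2\inner g{x-z}+2\gamma(\gamma-\delta)
\ge(1-\eta^2)r^2-\gamma^2+2\gamma(\gamma-\delta)=2p. \qedhere
\]
\end{proof}

The gain in the third case comes from using the TCC at a point which is neither an
iterate nor, in general, a solution. Shifting the comparison point by a gradient is
a device from the standard proof of cocoercivity for smooth convex functions
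\cite[Theorem~2.1.5]{Nes04}.

Given $\kappa>0$, we call a step $t$ \emph{$\kappa$-admissible} if
\begin{equation}\label{eq:adm}
t\ge\kappa\qquad\text{and}\qquad 2p-t\gamma^2\ge\kappa r^2 .
\end{equation}
When $p,\gamma>0$, the step $t=p/\gamma^2$ projects $x$ onto $H_x$. Admissible
steps are thus relaxed projections onto $H_x$.

\begin{proposition}\label{pr:mon}
Under the hypotheses of Lemma~\ref{lm:sep}, for every $t\ge0$,
\[
\norm{x-\hat x}^2-\norm{x-tg-\hat x}^2\ge t\,(2p-t\gamma^2).
\]
If $t$ is $\kappa$-admissible, the right hand side is at least $\kappa tr^2$.
\end{proposition}

\begin{proof}
The left hand side equals $2t\inner g{x-\hat x}-t^2\gamma^2$.
\end{proof}

In the rest of this section $\delta=0$. If some $r_k$ vanishes, the sequence
$(x_k)$ is continued as a constant.

\begin{theorem}\label{th:conv}
Assume \textbf{A1}--\textbf{A3}. If all steps in \eqref{eq:it} are
$\kappa$-admissible for a fixed $\kappa>0$, then $\norm{x_k-x^\star}$ is
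nonincreasing and $(x_k)$ converges strongly to a solution
$\bar x\in B_\rho(x_0)$ of \eqref{eq:ip}.
\end{theorem}

\begin{theorem}\label{th:lw}
Assume \textbf{A1}--\textbf{A3}. The conclusions of Theorem~\ref{th:conv} hold for
the LW method with $0<\omega<2-\eta^2$. For $\omega=1$, in addition,
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty r_k^2\le\frac{\norm{x_0-x^\star}^2}{1-\eta^2}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
By \textbf{A3}, the closed ball of radius $\norm{x_0-x^\star}$ about $x^\star$ is
contained in $B_\rho(x_0)$. By Proposition~\ref{pr:mon} and induction, the iterates
stay in this ball, $D_k:=\norm{x_k-x^\star}^2$ is nonincreasing, and
$\sum t_kr_k^2<\infty$. In particular $r_k\to0$.

The rest is the Cauchy sequence argument of \cite[Theorem~2.3]{HNS95}. Given $k<j$,
let $l$ minimize $r_i$ over $k\le i\le j$. For these $i$,
Proposition~\ref{pr:basic}, item 1, yields
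\[
\norm{F'(x_i)(x_l-x^\star)}\le
\norm{F'(x_i)(x_l-x_i)}+\norm{F'(x_i)(x_i-x^\star)}\le6r_i .
\]
Hence, for $n\in\{k,j\}$,
\[
\norm{x_n-x_l}^2=D_n-D_l+2\inner{x_l-x_n}{x_l-x^\star}
\le|D_n-D_l|+12\sum_{i\ge k}t_ir_i^2 .
\]
The right hand side tends to zero as $k\to\infty$, uniformly in $j$. So $(x_k)$
converges, and its limit is a solution because $r_k\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lw}]
Since $u\ge\gamma$ and $\gamma\le r$,
\[
2p-\omega\gamma^2\ge(1-\eta^2)r^2+(1-\omega)\gamma^2
\ge\min\{1-\eta^2,\ 2-\eta^2-\omega\}\,r^2 .
\]
Thus Theorem~\ref{th:conv} applies. For $\omega=1$, Proposition~\ref{pr:mon} gives
$D_k-D_{k+1}\ge(1-\eta^2)r_k^2$, and \eqref{eq:sum} follows by summation.
\end{proof}

The relaxed PLW steps of \cite{LS18} are $t_k=\theta_k(1-\eta)r_k^2/\gamma_k^2$.
They are admissible, with a fixed $\kappa$, whenever $\theta_k$ stays in a compact
subset of $(0,2)$.

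\section{Convergence analysis: noisy data}\label{sec:noise}

Let $\delta>0$ and $\tau>\tau_0=(1-\eta^2)^{-1/2}$. We denote the iterates by
$x_k^\delta$ and the stopping index by
\[
k_*:=\min\{k \mid \norm{F_\delta(x_k^\delta)}\le\tau\delta\}.
\]
If $r>\tau\delta$, then \eqref{eq:p} implies
\begin{equation}\label{eq:ppos}
2p\ge(1-\eta^2)r^2-\delta^2\ge(1-\eta^2-\tau^{-2})\,r^2>0 .
\end{equation}
Under the hypotheses of Lemma~\ref{lm:sep}, this forces $\gamma>0$.

An \emph{admissible rule} for $\tau$ is a continuous function $t(r,\gamma,\delta)$
on the set $\{\delta\ge0,\ r>\tau\delta,\ 0<\gamma\le r\}$ which satisfies
\eqref{eq:adm} with a fixed $\kappa>0$.

\begin{proposition}\label{pr:rules}
a) The projection rule $t=p/\gamma^2$ is admissible for every $\tau>\tau_0$.

\noindent b) The constant rule $t=\omega\in(0,2-\eta^2)$ is admissible for every
\[
\tau>\tau(\eta,\omega):=
\begin{cases}
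\big((1-\omega)(1-\eta^2)\big)^{-1/2}, & \omega\le\eta^2,\\
2/(2-\eta^2-\omega), & \omega\ge\eta^2.
\end{cases}
\]
\end{proposition}

\begin{proof}
In a) we have $t\ge p/r^2$ and $2p-t\gamma^2=p$, so \eqref{eq:ppos} suffices.

In b) put $s:=u/r\in[0,1]$. As $\gamma\le u$,
\[
2p-\omega\gamma^2\ge r^2\big[1-\eta^2+(1-\omega)s^2-2s/\tau\big].
\]
The bracket has a positive minimum on $[0,1]$ when $\tau$ exceeds the maximum of
$2s/(1-\eta^2+(1-\omega)s^2)$. This maximum is attained at
$s^2=(1-\eta^2)/(1-\omega)$ if $\omega\le\eta^2$, and at $s=1$ otherwise. It equals
$\tau(\eta,\omega)$. Evaluation at $s^2=1-\eta^2$ shows that it is at least
$\tau_0$.
\end{proof}

\begin{theorem}\label{th:noise}
Assume \textbf{A1}--\textbf{A3}. Let $\tau>\tau_0$, and let the steps be given by
an admissible rule for $\tau$. Then $\norm{x_k^\delta-x^\star}$ is nonincreasing
for $k\le k_*$, and
\[
k_*\le\norm{x_0-x^\star}^2/(\kappa\tau\delta)^2 .
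\]
Assume also \textbf{A4}, and let $\norm{y^{\delta_j}-y}\le\delta_j\to0$. Then
$x_{k_*}^{\delta_j}$ converges strongly to the solution $\bar x$ produced by the
same rule from exact data.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:mon}, each step before $k_*$ reduces
$\norm{x_k^\delta-x^\star}^2$ by at least $(\kappa\tau\delta)^2$. This proves the
first part.

Let $\varepsilon>0$ satisfy $\overline B_\varepsilon(\bar x)\subset B_\rho(x_0)$.
Let $x_n$ be the first exact-data iterate in $B_\varepsilon(\bar x)$. The earlier
iterates have positive residuals, since the sequence is constant once a residual
vanishes. By \textbf{A4}, continuity of the rule and induction over $k\le n$, we
have $k_*\ge n$ for large $j$, and $x_n^{\delta_j}\to x_n$. So
$x_n^{\delta_j}\in B_\varepsilon(\bar x)$ for large $j$. By
Proposition~\ref{pr:mon} with $\hat x=\bar x$, the subsequent iterates remain in
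this ball up to the index $k_*$.
\end{proof}

For $\omega=1$ these results require $\tau>2/(1-\eta^2)$. A smaller constant is
possible if monotonicity of the error is not demanded in the last phase of the
iteration.

We use Ekeland's principle \cite{Eke74} in the following form. Let $f\ge0$ be
continuous on a closed set $M\subset X$, let $\bar x\in M$ and let $\alpha>0$. Then
there is $x^\circ\in M$ which satisfies
$f(x^\circ)+\alpha\norm{x^\circ-\bar x}\le f(\bar x)$ and minimizes
$f+\alpha\norm{\cdot-x^\circ}$ over $M$.

\begin{theorem}\label{th:lwtau}
Assume \textbf{A1}--\textbf{A4}, let $\norm{y^{\delta_j}-y}\le\delta_j\to0$, and let
\[
\tau>\tau_1:=\frac{1+\nu}{1-\eta^2},\qquad \nu:=\min\{\eta,\,2\eta^2\}.
\]
Then, for all large $j$, the LW method with $\omega=1$ stays in $B_\rho(x_0)$ and
has a finite stopping index. Moreover, $x_{k_*}^{\delta_j}$ converges strongly to a
solution of \eqref{eq:ip}.
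\end{theorem}

\begin{proof}
Put $\kappa:=1-\eta^2-\tau^{-2}-2\nu/\tau$. This number is positive for
$\tau>(\nu+\sqrt{\nu^2+1-\eta^2})/(1-\eta^2)$, hence for $\tau>\tau_1$. Put
$\varepsilon:=\kappa/4$ and write $\delta=\delta_j$.

Let $n\le k_*$ be the stopping index for $\tau':=\max\{\tau,3/(1-\eta^2)\}$. By
Proposition~\ref{pr:rules} and Theorem~\ref{th:noise}, $n$ is finite and
$x_n^\delta$ tends to a solution $\bar x\in B_\rho(x_0)$ as $j\to\infty$.

Apply Ekeland's principle to $f=\norm{F_\delta}^2$, with $\alpha=2\varepsilon\delta$,
on a fixed closed ball $M\subset B_\rho(x_0)$ about $\bar x$. We get
$\norm{x^\circ-\bar x}\le\delta/(2\varepsilon)$. For large $j$ the point $x^\circ$
is interior to $M$, and so
\[
\norm{F_\delta(x^\circ)}\le\delta,\qquad
\norm{F'(x^\circ)^*F_\delta(x^\circ)}\le\varepsilon\delta .
\]
Let $\mu:=1/\tau$ if $\eta\le1/2$, and $\mu:=0$ otherwise. Define
\[
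W_k:=\norm{x_k^\delta-x^\circ}^2+\mu r_k^2 .
\]
Since $r_n\le\tau'\delta$, we have $W_n\to0$ as $j\to\infty$.

Suppose that $n\le k<k_*$ and $W_k\le W_n$. Then
$\gamma_k\le r_k\le\delta+\sqrt{W_n}$. Hence $x_k^\delta$, $x_{k+1}^\delta$ and
$z:=x^\circ+g_k$ lie in $M$ once $j$ is large, independently of $k$.
Proposition~\ref{pr:basic}, item 3, with base point $x^\circ$ gives
\[
\norm{F_\delta(z)}^2\le\delta^2+2(\eta+\varepsilon)\delta\gamma_k+\gamma_k^2 .
\]
Item 2 with base point $x_k^\delta$ now yields
\begin{align*}
\norm{x_k^\delta-x^\circ}^2-\norm{x_{k+1}^\delta-x^\circ}^2
&=2\inner{g_k}{x_k^\delta-z}+\gamma_k^2\\
&\ge(1-\eta^2)r_k^2-\delta^2-2(\eta+\varepsilon)\delta\gamma_k\\
&\ge(1-\eta^2-\tau^{-2}-2\varepsilon)r_k^2-2\eta r_k\gamma_k/\tau .
\end{align*}
Item 3 with the same base point gives
$r_k^2-r_{k+1}^2\ge\gamma_k^2-2\eta r_k\gamma_k$. For both choices of $\mu$,
\[
\mu(\gamma_k^2-2\eta r_k\gamma_k)-2\eta r_k\gamma_k/\tau\ge-2\nu r_k^2/\tau .
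\]
Indeed, for $\mu=1/\tau$ this is $(\gamma_k-2\eta r_k)^2\ge0$, and for $\mu=0$ it
is $\gamma_k\le r_k$. Altogether,
\[
W_k-W_{k+1}\ge\kappa r_k^2/2\ge\kappa\tau^2\delta^2/2 .
\]
By induction, $k_*$ is finite and $W_{k_*}\le W_n$. Since $W_n\to0$ and
$x^\circ\to\bar x$, we conclude that $x_{k_*}^\delta\to\bar x$.
\end{proof}

\section{Examples and lower bounds}\label{sec:ex}

Throughout this section $0<\eta<1$. We identify $\R^2$ with $\C$, and a complex
number $a$ with multiplication by $a$. The adjoint of $a$ is then $\bar a$.

By a \emph{gradient span method} we mean a deterministic rule that selects
\[
x_{k+1}\in x_0+\spn\{g_0,\dots,g_k\}
\]
from the data, the constants in the assumptions, and the triples
$(x_i,F(x_i),F'(x_i))$, $i\le k$. This class contains the LW, SD, ME and PLW
methods. It also contains momentum and subspace methods, provided that every point
where $F$ is evaluated is counted as an iterate.

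\subsection{Construction of the operators}

The examples are obtained by changing the derivative of the identity map near
prescribed points. The change is spread over many length scales, as in the
logarithmic spiral maps of John \cite{Joh61}. Its effect is to rotate the gradient.
Rotated gradients are known worst cases for optimization with relative gradient
errors \cite{dKGT17}; see \cite{VG26} for recent lower bounds in that model. Here
the gradients must be exact, and the TCC must hold for all pairs of points.

\begin{lemma}[Prescribed derivatives]\label{lm:patch}
Let $H$ be a real Hilbert space and $U\subset H$. For $k$ in a finite or countable
set, let $c_k\in H$ and $R_k>0$, let $P_k$ be an orthogonal projection, and let
$Q_k=I+E_k$ with $E_k=P_kE_kP_k$ and $\norm{E_k}<\eta$. Suppose that the sets
\[
S_k:=\{x \mid \norm{P_k(x-c_k)}\le R_k\}
\]
are disjoint and form a locally finite family. Suppose also that for each $l$ there
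is $\beta_l<\eta$ such that
\begin{equation}\label{eq:beta}
\norm{E_k(z-x)}\le\beta_l\norm{z-x}
\quad\text{for all $k$, $x\in S_k\cap U$, $z\in S_l\cap U$.}
\end{equation}
Then, for any numbers $\varepsilon_k>0$, there is a $C^\infty$ map $G:H\to H$ such
that
\begin{enumerate}
\item $G(x)=x$ outside $\bigcup_kS_k$, and $G(x)=c_k+Q_k(x-c_k)$ near $c_k$;
\item for $x\in S_k$, we have $G'(x)-I=P_k(G'(x)-I)P_k$ and
$\norm{G'(x)}\le\max\{1,\norm{Q_k}\}+\varepsilon_k$;
\item $G$ satisfies \eqref{eq:tcc} for all $x,z\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Decrease $\varepsilon_k$ so that
$5\varepsilon_k\le\eta-\max\{\norm{E_k},\beta_k\}$. Fix a smooth nonincreasing
function $\chi$ with $\chi=1$ on $(-\infty,-2]$, $\chi=0$ on $[0,\infty)$ and
$|\chi'|\le1$. Put $\chi_k(s):=\chi(\varepsilon_k\log(s/R_k))$ and $\chi_k(0):=1$,
so that $s|\chi_k'(s)|\le\varepsilon_k$. Define
\[
\lambda_k(x):=\chi_k(\norm{P_k(x-c_k)}),\quad
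V_k(x):=\lambda_k(x)E_k(x-c_k),\quad G:=I+\sum_kV_k .
\]
The map $G$ is smooth and satisfies item 1. With $v:=P_k(x-c_k)$,
\[
V_k'(x)h=\lambda_k(x)E_kh+\chi_k'(\norm v)\,\inner{v/\norm v}{h}\,E_kv ,
\]
where the last term is absent near $v=0$. Hence
\begin{equation}\label{eq:V1}
\norm{V_k'(x)-\lambda_k(x)E_k}\le\varepsilon_k .
\end{equation}
Item 2 follows, since $I+\lambda_kE_k$ is a convex combination of $I$ and $Q_k$.

We claim that for all $x,z\in H$,
\begin{equation}\label{eq:V2}
\norm{V_k(z)-V_k(x)-\min\{\lambda_k(x),\lambda_k(z)\}E_k(z-x)}
\le\varepsilon_k\norm{z-x}.
\end{equation}
By symmetry we may assume $s_1:=\norm{P_k(x-c_k)}\le s_2:=\norm{P_k(z-c_k)}$. The
vector on the left is then $(\chi_k(s_2)-\chi_k(s_1))E_k(x-c_k)$. It vanishes if
$s_1=0$. Otherwise its norm is at most
$\varepsilon_ks_1\log(s_2/s_1)\le\varepsilon_k(s_2-s_1)$. This proves
\eqref{eq:V2}.

Now take distinct points $x\in S_k\cap U$ and $z\in S_l\cap U$. Put
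\[
h:=z-x,\quad \Delta:=G(z)-G(x),\quad \beta:=\frac{\norm{E_kh}}{\norm h},\quad
\lambda:=\min\{\lambda_k(x),\lambda_k(z)\}.
\]
If $l\ne k$, then $\lambda_l(x)=0$. So in all cases \eqref{eq:V2} gives
$\norm{\Delta-h-\lambda E_kh}\le(\varepsilon_k+\varepsilon_l)\norm h$. Together
with \eqref{eq:V1} and $\lambda\le\lambda_k(x)\le1$, this yields
\begin{align*}
\norm\Delta&\ge(1-\lambda\beta-\varepsilon_k-\varepsilon_l)\norm h,\\
\norm{\Delta-G'(x)h}&\le((1-\lambda)\beta+2\varepsilon_k+\varepsilon_l)\norm h .
\end{align*}
Consequently
\[
\eta\norm\Delta-\norm{\Delta-G'(x)h}
\ge(\eta-\beta-3\varepsilon_k-2\varepsilon_l)\norm h .
\]
This is nonnegative, because $\beta\le\norm{E_k}$ and $\beta\le\beta_l$. If $x$
lies in none of the sets $S_k$, the same computation applies with $E_k$ and
$\varepsilon_k$ replaced by zero. If $z$ lies in none of them, it applies with
$\varepsilon_l$ replaced by zero.
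\end{proof}

\begin{remark}\label{rm:finite}
For finitely many distinct centers $c_k$ we may take $P_k=I$, $U=H$ and arbitrarily
small radii. The only remaining hypothesis is $\norm{Q_k-I}<\eta$. Suppose that
$b>0$ satisfies $b\max\{1,\norm{Q_k}\}<1$ for all $k$. Then, for small
$\varepsilon_k$, the operator $F:=bG$ satisfies \textbf{A1}, \textbf{A2} and
\textbf{A4} on the whole space.
\end{remark}

\subsection{First example: The half-space is exact}

\begin{proposition}\label{pr:exact}
Let $0\le\delta<r$, $0<\gamma<r$ and $\tilde p>p(r,\gamma,\delta)$. There are a
smooth map $F:\R^2\to\R^2$ satisfying \textbf{A1} and \textbf{A2} globally, data
with $\norm{y^\delta-y}=\delta$, a solution $x^\star$, and a point $x$ with
residual norm $r$ and gradient norm $\gamma$, such that
$\inner g{x-x^\star}<\tilde p$.
\end{proposition}

\begin{proof}
Take $\tilde\eta\in(0,\eta)$ and $\tilde u$ with
$\max\{\gamma,\delta,(1-\tilde\eta)r\}<\tilde u<r$. There is $a\in\C$ with
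$|a|=\tilde u/r$ and $|a-1|=\tilde\eta$. Put
\[
b:=\gamma/\tilde u<1,\qquad x^\star:=(\delta\bar a/|a|-r)/b\ne0 .
\]
Apply Remark~\ref{rm:finite} with the single center $x=0$, with $Q=a$, and with a
radius less than $|x^\star|$. Let $y:=F(x^\star)=bx^\star$ and $y^\delta:=-r$. Then
$|y-y^\delta|=\delta$ and $F_\delta(x)=r$. The gradient $g=b\bar ar$ has norm
$\gamma$, and
\[
2\inner g{x-x^\star}=2r^2\re a-2\delta\tilde u
=(1-\tilde\eta^2)r^2+\tilde u^2-2\delta\tilde u .
\]
The right hand side tends to $2p$ as $\tilde\eta\to\eta$ and $\tilde u\to u$.
\end{proof}

\subsection{Second example: Attracting cycles}

Consider exact data and a step rule of the form $t=T(s)$, where $s:=\gamma/r$. By
\eqref{eq:p},
\[
2p=m(s)\,r^2,\qquad m(s):=1-\eta^2+\max\{s,1-\eta\}^2 .
\]
Theorem~\ref{th:conv} gives convergence if $T(s)\ge\kappa$ and
$s^2T(s)\le m(s)-\kappa$ for all $s\in(0,1]$. We show that the guarantee is lost if
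$s^2T(s)>m(s)$ at a single $s\in(0,1)$. When $s^2T(s)\ge2$, the linear map
$F(x)=sx$ already shows this. The next theorem treats the remaining case.

\begin{theorem}\label{th:cycle}
Suppose that $m(s)<s^2T(s)<2$ for some $s\in(0,1)$. Then there is a smooth map
$F:\R^2\to\R^2$, with $F(0)=y=0$ and satisfying \textbf{A1} and \textbf{A2}
globally, for which the method has an attracting cycle of period two with nonzero
residuals. In particular, such cycles exist for
\begin{itemize}
\item[a)] the LW method with $2-\eta^2<\omega<2$;
\item[b)] the relaxed PLW method with constant $\theta\in(2,\,2/(1-\eta))$;
\item[c)] the ME and SD methods, whenever $\eta>1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $t:=T(s)$. Choose $a_0\in\C$ with $|a_0|=\max\{s,1-\eta\}$ and
$|a_0-1|=\eta$. Then $2\re a_0=m(s)>0$. Let $a$ have the same imaginary part as
$a_0$ and real part $ts^2/2$. Since $\re a_0<\re a<1$, we have $|a-1|<\eta$ and
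$|a|>s$.

Put $b:=s/|a|$, so that $b\max\{1,|a|\}<1$. Apply Remark~\ref{rm:finite} with
\[
c_1=a,\quad Q_1=a,\qquad c_2=-\bar a,\quad Q_2=\bar a,
\]
and with radii so small that $F(0)=0$. Near each center, $F$ is affine and $F'$ is
$s$ times a rotation. There $\gamma/r=s$, the step is $t$, and the iteration map is
affine with derivative $(1-ts^2)I$. Since $tb^2=(a+\bar a)/|a|^2$,
\[
c_1-tb^2\bar a\,c_1=-\bar a=c_2,\qquad c_2-tb^2a\,c_2=a=c_1 .
\]
This cycle is attracting, because $|1-ts^2|<1$.

For a), take $s$ close to $1$. For b) and c), take $s=1-\eta$, so that
$m(s)=2(1-\eta)$. The value of $s^2T(s)$ is $\theta(1-\eta)$ for the relaxed PLW
method, and $1$ for the ME step $t=r^2/\gamma^2$. Near the two centers, the SD step
$\gamma^2/\norm{F'(x)g}^2=s^{-2}$ equals the ME step.
\end{proof}

\subsection{Third example: The critical Landweber step}

The next result includes the endpoint $\omega=2-\eta^2$, and so completes the
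converse of Theorem~\ref{th:lw}.

\begin{theorem}\label{th:weak}
Let $\omega\ge2-\eta^2$ and $\rho>2$. There are a smooth map $F:\ell^2\to\ell^2$
and a unit vector $x_0$ satisfying \textbf{A1}--\textbf{A4}, with $x^\star=0$ and
$y=0$, such that the LW iterates converge weakly to $0$ while
$\inf_k\norm{x_k}>0$ and $\inf_kr_k>0$.
\end{theorem}

\begin{proof}
It suffices to treat $\omega=2-\eta^2$. For a larger step, multiply the resulting
$F$ by $((2-\eta^2)/\omega)^{1/2}$. Let $e_0,e_1,\dots$ be the standard basis, and
write $x^j:=\inner x{e_j}$.

\smallskip\noindent\textbf{Step 1: The orbit.}
Define $\phi\in(0,\pi/3)$ by $2\cos\phi=\omega$, so that $|e^{i\phi}-1|=\eta$. Put
$q:=\max\{7/8,\,\omega-1\}<1$ and $K:=1+(1-q^2)^{-1}$. Choose
$\phi_k\in[\phi/2,\phi)$ and $b_j\in[1/2,1)$ with
\begin{equation}\label{eq:small}
4\sum_{k\ge0}(\cos\phi_k-\cos\phi)+4K\sum_{j\ge0}(1-b_j^2)\le\tfrac34 .
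\end{equation}
Let $A$ be the diagonal operator with $Ae_j=b_je_j$. Starting from $x_0:=e_0$,
define
\[
c_k:=Ax_k,\quad w_k:=\cos\phi_k\,c_k+\sin\phi_k\,\norm{c_k}\,e_{k+1},\quad
x_{k+1}:=x_k-\omega Aw_k .
\]
Then $x_k\in\spn\{e_0,\dots,e_k\}$ and $\norm{w_k}=\norm{c_k}$. Using
$\omega^2=2\omega\cos\phi$, we find
\begin{equation}\label{eq:drop}
\norm{x_k}^2-\norm{x_{k+1}}^2=2\omega(\cos\phi_k-\cos\phi)\norm{c_k}^2
+\omega^2\sum_j(1-b_j^2)|w_k^j|^2 .
\end{equation}
In particular $\norm{x_k}\le1$. For $j\le k$ we have
$x_{k+1}^j=(1-\omega b_j^2\cos\phi_k)\,x_k^j$, and
$\omega b_j^2\cos\phi_k\in[1/8,\omega]$. Therefore
\begin{equation}\label{eq:decay}
|x_k^j|\le q^{k-j}|x_j^j|\le q^{k-j}\qquad(k\ge j).
\end{equation}
Thus $x_k$ tends weakly to $0$. Moreover $\sum_k|w_k^j|^2\le K$ for every $j$.
Summing \eqref{eq:drop} and using \eqref{eq:small}, we obtain $\norm{x_k}\ge1/2$
and $\norm{c_k}\ge1/4$. Finally, $c_0^0=b_0$ and
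$|c_{k+1}^{k+1}|=\omega b_{k+1}^2\sin\phi_k\,\norm{c_k}$. Hence
\[
|c_k^k|\ge\alpha:=\tfrac1{16}\sin(\phi/2)\qquad\text{for all }k .
\]

\smallskip\noindent\textbf{Step 2: The hypotheses of Lemma~\ref{lm:patch}.}
Let $P_k$ and $\Pi_k$ be the orthogonal projections onto
$\spn\{e_0,\dots,e_{k+1}\}$ and $\spn\{c_k,e_{k+1}\}$. Let $Q_k$ be the rotation of
the latter plane which takes $w_k$ to $c_k$, extended by the identity. Then
\[
E_k=\Pi_kE_k\Pi_k=P_kE_kP_k,\qquad \norm{E_k}=|e^{i\phi_k}-1|<\eta .
\]
Take $R_k=R:=(1-q)\alpha/3$ and $U:=B_{\rho+1}(0)$.

Every $x\in S_k$ has $|x^k|\ge2\alpha/3$. So no $S_k$ contains $0$. As the
coordinates of any vector tend to zero, each ball of radius $\alpha/3$ meets only
finitely many $S_k$.

Let $k>l$, $x\in S_k$, $z\in S_l$ and $h:=z-x$. By \eqref{eq:decay},
\[
|h^l|\ge(1-q)|c_l^l|-2R\ge R .
\]
Hence the sets $S_k$ are disjoint. If $x,z\in U$, then $\norm h\le2\rho+2$. For
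fixed $l$ we have $\norm{\Pi_ke_l}=|c_k^l|/\norm{c_k}\to0$ as $k\to\infty$. For all
large $k$ it follows that
\[
\norm{h-\Pi_kh}\ge|h^l|-\norm h\,\norm{\Pi_ke_l}\ge R/2 ,
\]
and thus
\[
\norm{E_kh}\le\eta\norm{\Pi_kh}
\le\eta\Big(1-\frac{R^2}{16(\rho+1)^2}\Big)^{1/2}\norm h .
\]
The remaining finitely many $k$ satisfy $\norm{E_k}<\eta$. This proves
\eqref{eq:beta}.

\smallskip\noindent\textbf{Step 3: The operator.}
Choose $\varepsilon_k>0$ with $(1+\varepsilon_k)\max_{j\le k+1}b_j\le1$. Let $G$ be
given by Lemma~\ref{lm:patch}, and put $F(x):=G(Ax)$. Since $A$ is linear and maps
$B_\rho(x_0)$ into $U$, assumption \textbf{A2} holds.

If $Ax\in S_k$, then $F'(x)=G'(Ax)A$ is block diagonal with respect to $P_k$. Its
block on the range of $P_k$ has norm at most $1$, by the choice of $\varepsilon_k$.
Its other block is a restriction of $A$. At all other points $F'(x)=A$. So
\textbf{A1} holds.

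Finally, $F(0)=0$, $F(x_k)=c_k$ and $F'(x_k)^*F(x_k)=AQ_k^*c_k=Aw_k$. The sequence
of Step~1 is therefore the LW sequence of $F$.
\end{proof}

\subsection{Fourth example: A lower bound for the residuals}

The next proof uses a resisting oracle, in the manner of Nemirovski and Yudin
\cite{NY83}.

\begin{theorem}\label{th:minimax}
Fix a gradient span method, an integer $N\ge0$, $\tilde\eta\in(0,\eta)$ and
$b\in(0,1)$. There is a smooth problem in $\R^{N+2}$ with exact data, satisfying
\textbf{A1}--\textbf{A4}, for which $\norm{x_0-x^\star}=1$ and
\[
r_k\ge b\,\tilde\eta^{\,k},\qquad k=0,\dots,N .
\]
Consequently, no gradient span method satisfies \eqref{eq:sum} for all problems
with a constant smaller than $(1-\eta^2)^{-1}$.
\end{theorem}

\begin{proof}
Let $x_0$ be a unit vector, $y=0$ and $\rho>2$. We run the method with the answers
$F(x_k)=bx_k$ and $F'(x_k)=bQ_k$, where $Q_k$ is chosen as follows.

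Let $L_k:=\spn\{g_0,\dots,g_{k-1}\}$, and let $n_k$ be the component of $x_0$
orthogonal to $L_k$. It is also the component of $x_k$ orthogonal to $L_k$. We
maintain the inequality $\norm{n_k}\ge\tilde\eta^{\,k}$, which holds for $k=0$.

If $x_k$ equals an earlier iterate, repeat the earlier answer. Then $n_{k+1}=n_k$.
Otherwise choose a unit vector $e$ orthogonal to $x_0$ and to $L_k$, and put
\[
\xi:=-\tilde\eta^2n_k+\tilde\eta\sqrt{1-\tilde\eta^2}\,\norm{n_k}\,e .
\]
Then $\norm\xi=\tilde\eta\norm{n_k}\le\tilde\eta\norm{x_k}$ and
$\inner{x_k+\xi}\xi=0$. In particular $\norm{x_k+\xi}\le\norm{x_k}$. Identify the
plane $\spn\{x_k,\xi\}$ with $\C$. Let $Q_k^*$ act on it as multiplication by
$1+\xi/x_k$, and as the identity on its orthogonal complement. Then
\[
\norm{Q_k}\le1,\qquad\norm{Q_k-I}\le\tilde\eta,\qquad g_k=b^2(x_k+\xi).
\]
The vector $\xi$ is orthogonal to $L_{k+1}$, and $x_0+\xi\in L_{k+1}$. Hence
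$n_{k+1}=-\xi$ and $\norm{n_{k+1}}=\tilde\eta\norm{n_k}$.

None of the points $x_0,\dots,x_N$ is zero. Remark~\ref{rm:finite} provides an
operator with $F(0)=0$ that agrees with all the answers. On this operator the
method produces the same iterates, and $r_k=b\norm{x_k}\ge b\norm{n_k}$. For the
last statement, let $b\to1$, $\tilde\eta\to\eta$ and $N\to\infty$.
\end{proof}

\begin{remark}
The PLW method does not attain the optimal constant. In the plane, give the answers
$F(x_k)=bx_k$ and $F'(x_k)=ba$, where $|a|=1$ and $|a-1|=\tilde\eta$. The PLW step
is then $x_{k+1}=(1-(1-\eta)\bar a)x_k$. It multiplies $|x_k|^2$ by
$1-(1-\eta)(1+\eta-\tilde\eta^2)\in(0,1)$. By Remark~\ref{rm:finite}, any finite
part of this orbit is realized by an operator. So the worst-case constant of the
PLW method is at least $[(1-\eta)(1+\eta-\eta^2)]^{-1}$, which exceeds
$(1-\eta^2)^{-1}$.
\end{remark}

\subsection{Fifth example: A lower bound for the discrepancy constant}

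\begin{theorem}\label{th:trap}
Let $0<\tau<(1-\eta^2)^{-1/2}$. There are a problem satisfying
\textbf{A1}--\textbf{A4}, with $F'$ Lipschitz continuous and every $F'(x)$ compact,
and data with $\norm{y^{\delta_j}-y}=\delta_j\to0$, such that every gradient span
method has
\[
\norm{F(x_k^{\delta_j})-y^{\delta_j}}>\tau\delta_j
\qquad\text{for all $j$ and all $k$.}
\]
\end{theorem}

\begin{proof}
Choose $\psi\in(0,\pi/2)$ with $\sin\psi<\eta$ and $\tau\cos\psi<1$. Put
$a:=\cos\psi\,e^{i\psi}$, so that $|a-1|=\sin\psi$. Lemma~\ref{lm:patch}, with the
single center $1$ and radius $1/2$, gives a map $G:\C\to\C$ which satisfies the TCC
globally and has
\[
G(0)=0,\qquad G(1)=1,\qquad G'(1)=a,\qquad\norm{G'}\le2 .
\]
Its second derivative is bounded.

Let $X$ be the real and $Y$ the complex space $\ell^2$, indexed by $j\ge1$. We
regard $Y$ as a real Hilbert space. Define
\[
F(x):=\big(4^{-j}G(2^jx^j)\big)_{j\ge1},\qquad x_0:=(2^{-j})_{j\ge1},\qquad
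x^\star:=0,\qquad y:=0 .
\]
The derivative is diagonal, and its $j$th entry has modulus at most $2^{1-j}$. So
it is compact and has norm at most $1$. It is Lipschitz continuous, because the
components of $F$ have uniformly bounded second derivatives. The TCC holds in each
component, and hence for $F$. Thus \textbf{A1}--\textbf{A4} hold for any
$\rho\ge2$.

Let $\delta_j:=4^{-j}\cot\psi$ and $y^{\delta_j}:=i\delta_je_j$. At any $x$ with
$x^j=2^{-j}$, the $j$th component of the residual is
\[
4^{-j}(1-i\cot\psi)=-ie^{i\psi}\,\delta_j/\cos\psi .
\]
This number is orthogonal to $a$, so the $j$th coordinate of the gradient vanishes.
By induction, all iterates have $j$th coordinate $2^{-j}$. Their residual norms are
therefore at least $\delta_j/\cos\psi>\tau\delta_j$.
\end{proof}

\section{Conclusions}\label{sec:con}

The projection viewpoint of \cite{LS18} leads to optimal constants once the bound
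on $F'$ is built into the half-space. Under \textbf{A1}--\textbf{A4} the picture is
as follows.
\begin{itemize}
\item The PLW method does have a larger range of $\eta$ than the SD and ME methods.
It has the same range as the LW method, whose exact step size bound is
$\omega C^2<2-\eta^2$.
\item The classical LW method is minimax optimal for the sum of squared residuals
among gradient span methods. This is a worst-case statement, and it is compatible
with the faster progress of the PLW method in the experiments of \cite{LS18}.
\item The best discrepancy threshold for gradient span methods is
$\tau_0=(1-\eta^2)^{-1/2}$. For the classical LW method and $\delta\to0$, the
threshold lies between $\tau_0$ and $\tau_1$. It is therefore $1+\Theta(\eta^2)$ as
$\eta\to0$.
\end{itemize}
For $\eta=0.45$, the value used in those experiments, the thresholds of
\cite{HNS95} and \cite{LS18} are $29$ and about $2.64$. The present ones are
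$\tau_1\approx1.76$ and $\tau_0\approx1.12$.

We have not determined the exact discrepancy threshold of the LW method within
$[\tau_0,\tau_1]$. Three boundary cases are also not treated: $\tau=\tau_0$ for the
projection rule, $\eta=1/2$ for the SD and ME methods, and $\theta=2$ for the
relaxed PLW method.

\end{document}
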